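# A Short Convergence Proof of the Stochastic Polyhedral Approximation Method for Composite Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Polyhedral Approximation Method (SPAM) of Anonymous [2023] treats composite decentralized bilevel problems with cutting planes, proximal steps and gradient tracking. Its convergence theorem bounds the averaged stationarity and consensus errors of a regularized Lagrangian by $\mathcal O(1/T)$ plus a constant bias, once the cutting planes are fixed. We give a short, self-contained proof, built from one descent inequality and two applications of an elementary averaging lemma. It uses the original assumptions of smoothness, bounded dual variables, bounded variance and network mixing, and only four of the fourteen step-size restrictions. We make explicit that the objective is bounded below, without which the theorem is false, and that the regularization weights do not fall below their prescribed floors. If each agent samples its own block of the Lagrangian gradient, the bias is proportional to the sampling variance. If each agent differentiates only its own summand, the bias has an additional term, and an example shows that it then need not vanish even with exact gradients.

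## 1 Introduction

Bilevel optimization models learning tasks, such as meta-learning and hyperparameter selection, in which one minimization problem constrains another. When the data are spread over $N$ networked agents and both levels carry nonsmooth regularizers, one obtains the composite decentralized bilevel optimization (CDBO) problem

$$
\min_{x,y}\ \frac1N\sum_{i=1}^N G_i(x,y)+R(x)\qquad\text{s.t.}\qquad y\in\arg\min_{y'}\ \frac1N\sum_{i=1}^N g_i(x,y')+r(y').\tag{1}
$$

The functions $G_i,g_i$ are smooth, possibly nonconvex, and private to agent $i$. The regularizers $R,r$ are convex.

Anonymous [2023], called *the source* below, proposed SPAM for this problem. SPAM replaces the lower-level constraint by cutting planes and runs decentralized proximal descent–ascent on a regularized Lagrangian. An analysis must control the disagreement between agents, the error of the gradient trackers, the lag of the dual variables, the changing regularization and the sampling noise. These quantities feed back into one another.

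**Major Contributions.** We reprove Theorem 1 of the source without constructing a weighted Lyapunov function. Our contributions are as follows.

1. We prove a deterministic estimate for the iteration with constant regularization and arbitrary gradient errors. One descent inequality controls both progress and disagreement. The dual lag and the tracking error follow from the same averaging lemma.

2. We deduce the convergence theorem with explicit constants, on a step-size range containing the original one. The sampling noise and the regularization schedule both enter simply as gradient errors.

3. We address two gaps in the original statement. A lower bound on the objective must be assumed, and the form of the bias depends on how the local Lagrangians are defined. We prove the theorem under both natural definitions.

As in the source, stationarity refers to the regularized Lagrangian with the final cutting planes, not to problem (1) itself.

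## 2 Related Works

Cutting-plane methods for distributed bilevel optimization replace the lower-level problem by linear constraints. Jiao et al. [2023] develop this approach with a parameter server, and SPAM makes it decentralized and composite. Its decreasing dual regularization follows Xu et al. [2023]. Argus [Liu et al., 2025] is an asynchronous relative for time-varying networks. Ma et al. [2026] treat nonconvex lower levels through a Moreau-envelope penalty instead. The source defers its proof and the values of its constants to a supplement. We have seen neither that supplement nor the convergence proof for Argus, so we compare methods with the analyses of SPAM's components below.

Proximal gradient tracking combines the tracking idea of Di Lorenzo and Scutari [2016] with a nonsmooth step. Xin et al. [2021] analyze it through a descent inequality and a separate consensus bound. Mancino-Ball et al. [2023] use Lyapunov functions whose coefficients solve nonlinear systems of inequalities. Yan et al. [2023] use a Moreau envelope and obtain a noise term that shrinks with the step size, for a different stationarity measure. Closest to our setting, Xu [2023] treats composite nonconvex–strongly-concave minimax problems. That method approximately maximizes over the dual variable at each iteration, and its analysis combines a progress inequality with consensus bounds for both iterates and trackers.

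Our proof borrows three ideas. Testing the proximal optimality condition at the network average is from Mancino-Ball et al. [2023, Lemma C.3], and is also used by Xu [2023]. Descending on the maximized Lagrangian while controlling the dual lag is the approach of Lin et al. [2020]. Bounding norms of whole sequences and closing a feedback loop is the small-gain method, used for gradient tracking by Nedić et al. [2017]; see also the summed estimates of Xu et al. [2015]. The simplification comes from how we combine these ideas, as explained after Theorem 1.

## 3 The SPAM Algorithm

**Problem formulation.** Agent $i$ holds $z_i=(x_i,y_i)$. Stack these into $z$ and set

$$
f(z)=\frac1N\sum_{i=1}^N G_i(z_i),\qquad h(z)=\sum_{i=1}^N R(x_i).
$$

Let $J$ be the orthogonal projection that replaces every $z_i$ by the network average. The mixing matrix $W$ acts blockwise.

**Polyhedral approximation.** Each agent keeps fewer than $M$ cutting planes. From iteration $T_1$ onward they do not change, and the way they were generated plays no role here. Let $w_i$ collect agent $i$'s multipliers: $\lambda_{i,l}$ for its planes and $\theta_{i,j}$ for its constraints $x_i=x_j$. All constraints are affine, so the Lagrangians in Eqs. (15)–(16) of the source have the form

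$$
L'_p(z,w)=f(z)+\langle w,Az+b\rangle,\qquad \tilde L_p(z,w)=L'_p(z,w)-\tfrac12\langle w,\Gamma_t w\rangle.\tag{2}
$$

The matrix $\Gamma_t$ is diagonal, with entries $c_1^t$ on the $\lambda$-coordinates and $c_2^t$ on the $\theta$-coordinates. With $\eta$ the common step size,

$$
c_k^t=\max\Big\{\underline c_k,\ \frac1{\eta\sqrt{t+1}}\Big\},\qquad \underline c_k\le\frac1\eta,\qquad k=1,2.\tag{3}
$$

The source writes $c_k^t=1/(\eta\sqrt{t+1})\ge\underline c_k$. This forces $\underline c_k\le1/\eta$ and can hold for only finitely many $t$. Schedule (3) agrees with it for as long as it holds, so our result covers both that finite horizon and its continuation at the floor.

**Local Lagrangians.** Agent $i$ differentiates a local function $L'_{p,i}$ in its own variables. The source does not write this function out, and we cover both natural choices. Let $A_i$ be the $i$th row block of $A$.

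- *Block convention.* $L'_{p,i}$ consists of all terms of $L'_p$ that involve $z_i$ or $w_i$. Each agent then evaluates its own block of $\nabla L'_p$, using the multipliers received from its neighbors.
- *Summand convention.* $L'_{p,i}=G_i(z_i)/N+\langle w_i,A_iz+b_i\rangle$. These functions add up to $L'_p$, as in Eq. (16) of the source. However, $\nabla_{z_i}L'_{p,i}$ omits the neighbors' multipliers.

**Algorithm design.** Let $\hat g^t$ stack the sampled values of $\nabla_{z_i}L'_{p,i}(z^t,w^t)$, and let $\hat r^t$ be the sampled value of $Az^{t+1}+b$. Updates (17)–(21) of the source become

$$
\begin{aligned}
z^{t+1}&=\operatorname{prox}_{\eta h}(Wz^t-\eta v^t),\\
w^{t+1}&=w^t+\eta(\hat r^t-\Gamma_tw^t),\\
v^{t+1}&=Wv^t+\hat g^{t+1}-\hat g^t.
\end{aligned}\tag{4}
$$

The two dual updates merge because the $\theta$-gradient does not depend on $\lambda$. As usual in gradient tracking, $v^0=\hat g^0$ and the subtracted term is the stored previous sample. The initial points are deterministic.

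## 4 Discussion

**Definition 1** *(Proximal gradient mapping).* With $g^t=\nabla f(z^t)+A^\top w^t$, set

$$
P^t=\frac1\eta\Big(z^t-\operatorname{prox}_{\eta h}(z^t-\eta Jg^t)\Big).
$$

Its $x$-components are the proximal gradient mappings of the source. Its $y$-components are the averaged $y$-gradients.

**Definition 2** *(Convergence metric).* The stationarity gap and the consensus error are

$$
\mathcal G^t=\big(P^t,\ Az^t+b-\Gamma_tw^t\big),\qquad C^t=\|z^t-Jz^t\|^2.
$$

These are Eqs. (31)–(32) of the source.

**Assumption 1.** The following hold at every iteration.

a) Each $\nabla L'_{p,i}$ is $L$-Lipschitz.

b) $R$ is proper, closed and convex.

c) $|\lambda_{i,l}|^2\le\alpha_1$ and $\|\theta_{i,j}\|^2\le\alpha_2$.

d) For the current planes, the sampled local gradients in $x_i,y_i,\lambda_{i,l},\theta_{i,j}$ have mean squared errors at most $\sigma_1^2,\sigma_2^2,\sigma_3^2,\sigma_4^2$, respectively.

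**Assumption 2.** $W$ is a symmetric mixing matrix for the network, with $WJ=JW=J$ and $\rho=\|W-J\|<1$. We write $\delta=1-\rho$.

**Assumption 3.** $F_*=\inf_z(f+h)(Jz)>-\infty$.

Assumptions 1 and 2 are those of the source. Assumption 3 is not printed there, but Example 1 shows that it cannot be omitted. It holds whenever $R$ and the upper-level objective are both bounded below.

We use the abbreviations

$$
\begin{gathered}
c=\min\{\underline c_1,\underline c_2\},\qquad \alpha=NM\alpha_1+N^2\alpha_2,\qquad S=\frac{\alpha}{\eta^2}\Big(1+2\ln\frac1{\eta c}\Big),\\
\sigma^2=N(\sigma_1^2+\sigma_2^2)+NM\sigma_3^2+N^2\sigma_4^2.
\end{gathered}
$$

Set $\beta^2=0$ under the block convention and $\beta^2=NL^2\alpha$ under the summand convention.

**Theorem 1** *(Convergence of SPAM).* Let Assumptions 1–3 hold. Use schedule (3) with the source's floors, $\underline c_1^2\ge8NML\delta^3/\eta$ and $\underline c_2^2\ge8N^2L\delta^3/\eta$, and let

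$$
\eta\le\min\Big\{\frac1{2L\sqrt{N(M+N)}},\ \frac{\delta^3}{16L},\ \frac{\delta^2}{48L},\ \frac1{2(1+L)}\Big\}.\tag{5}
$$

Then for every $T\ge2$,

$$
\frac1{T-1}\sum_{t=T_1+2}^{T_1+T}\mathbb E\Big[\|\mathcal G^t\|^2+\max\{1,L^2\}\,C^t\Big]\le\frac{15000}{\delta^4}\Big(\frac{\mathbb ED+S}{T-1}+\sigma^2+\beta^2\Big).\tag{6}
$$

Here $D$, defined in (10), depends only on the state at iteration $T_1+1$, and $\mathbb ED<\infty$. In particular, the left side is at most

$$
\frac{(8+32NL(N+M))\,d}{(T-1)\eta^2}+C_{bias},
$$

with constants independent of $T$ given by

$$
d=\frac{15000\,\eta^2(\mathbb ED+S)}{\delta^4\,(8+32NL(N+M))},\qquad C_{bias}=\frac{15000\,(\sigma^2+\beta^2)}{\delta^4}.
$$

This is inequality (33) of the source, with the expectation prescribed by its Definition 2. The four restrictions in (5) all appear in its list of fourteen. The source's statement leaves $d$ and $C_{bias}$ unspecified, and we make no numerical comparison with the values in its supplement. If $C_{bias}\le\epsilon/2$, then $\mathcal O(1/\epsilon)$ iterations bring the average in (6) below $\epsilon$.

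Three observations keep the proof in the Appendix short.

1. The proximal inequality at the network average already contains a negative multiple of the consensus error. Keeping this term removes the need for a consensus recursion.
2. The dual residual, evaluated at the new network average, satisfies an exact averaging recursion. The tracking error satisfies an inequality of the same form, so one lemma bounds both.
3. The difference between the regularization schedule and its floor is a square-summable error. It therefore suffices to analyze a time-invariant iteration.

## 5 Examples

Both examples have two agents, $W=J$, $R=0$, $T_1=0$, exact gradients and zero initial multipliers. The step size is any value small enough to satisfy the parameter conditions.

**Example 1** *(A lower bound is needed).* Take no cutting planes, $G_i(z_i)=-\|z_i\|^2$, and a common nonzero starting point. The multipliers stay zero, $v^t=g^t=-z^t$, and $z^t=(1+\eta)^tz^0$. Assumptions 1 and 2 hold, but $\|\mathcal G^t\|=\|z^t\|$ grows geometrically. No finite $d$ and $C_{bias}$ can work for all $T$.

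**Example 2** *(The summand convention has a bias without noise).* Take scalar $x_i,y_i$, with $G_i=0$ and $z^0=0$. Agent 1 holds the single plane $y_2+1\le0$, with multiplier $\lambda$, and agent 2 holds none.

Under the summand convention, neither local primal gradient involves $\lambda$. Hence $z^t$, $v^t$ and $\theta^t$ stay zero, while

$$
\lambda^{t+1}=(1-\eta c_1^t)\lambda^t+\eta.
$$

Thus $\lambda^t$ stays in $[0,1/\underline c_1]$ and converges to $1/\underline c_1$, so Assumptions 1–3 hold. Both $y$-components of $P^t$ equal $\lambda^t/2$, which gives

$$
\liminf_{t\to\infty}\|\mathcal G^t\|^2\ge\frac1{2\underline c_1^2}>0.
$$

So $\beta^2$ cannot be deleted from (6) under this convention.

## 6 Conclusion

With fixed cutting planes, regularization kept above its floors and an objective bounded below, the convergence theorem for SPAM follows from one descent inequality and one averaging lemma. The argument is deterministic until its last step and needs neither independent nor unbiased samples. It also shows that agents should include their neighbors' multipliers in their gradients if the bias is to vanish with the noise.

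## Appendix: Proof of Theorem 1

### A.1 An averaging lemma

**Lemma 1.** Let $0<\mu\le1$, and suppose that real numbers satisfy $|\varphi_{t+1}|\le(1-\mu)|\varphi_t|+\mu|\psi_t|$ for $0\le t<K$. Then

$$
\sum_{t=0}^K\varphi_t^2\le\frac{\varphi_0^2}\mu+\sum_{t=0}^{K-1}\psi_t^2.
$$

*Proof.* Convexity of the square gives $\mu\varphi_t^2\le\varphi_t^2-\varphi_{t+1}^2+\mu\psi_t^2$. Sum over $t<K$ and add $\mu\varphi_K^2\le\varphi_K^2$. ∎

### A.2 A deterministic estimate

Let $f,h,W$ be as above, with $\nabla f$ being $L$-Lipschitz and Assumptions 1(b), 2 and 3 in force. Let $\|A\|\le a$, and let $\Gamma$ be a fixed diagonal matrix with entries in $[c,1/\eta]$. Suppose that

$$
\eta L\le\frac{\delta^2}{48},\qquad \eta a\le\frac{\delta^{3/2}}5,\qquad \frac ac\le\frac15.\tag{7}
$$

For arbitrary error vectors $\xi^t,\zeta^t$, consider the iteration

$$
\begin{aligned}
z^{t+1}&=\operatorname{prox}_{\eta h}(Wz^t-\eta v^t),\\
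w^{t+1}&=w^t+\eta(Az^{t+1}+b-\Gamma w^t+\zeta^t),\\
v^{t+1}&=Wv^t+\hat g^{t+1}-\hat g^t,\qquad \hat g^t=g^t+\xi^t,
\end{aligned}\tag{8}
$$

with $z^0\in\operatorname{dom}h$ and $Jv^0=J\hat g^0$. By induction, $Jv^t=J\hat g^t$ for all $t$.

Fix $K\ge1$, write $\bar z^t=Jz^t$, and define the following sequences.

| Quantity | Definition | Range of $t$ |
|---|---|---|
| average step | $p^t=(\bar z^{t+1}-\bar z^t)/\eta$ | $0,\dots,K$ |
| disagreement | $u^t=(z^t-\bar z^t)/\eta$ | $0,\dots,K+1$ |
| tracking error | $o^t=v^t-Jv^t$ | $0,\dots,K$ |
| dual lag | $q^t=A\bar z^{t+1}+b-\Gamma w^t$ | $0,\dots,K$ |
| dual step | $s^t=(w^{t+1}-w^t)/\eta$ | $0,\dots,K-1$ |
| dual gradient | $r^t=Az^t+b-\Gamma w^t$ | $1,\dots,K$ |

The ranges of $\xi$, $\zeta$ and $P$ are those of $p$, $s$ and $r$, respectively. **A norm without a time index is the norm of the whole sequence over its range.** For example, $\|p\|^2=\sum_{t=0}^K\|p^t\|^2$.

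The maximized Lagrangian is

$$
\Phi=f+h+\Pi,\qquad \Pi(z)=\tfrac12\langle Az+b,\Gamma^{-1}(Az+b)\rangle\ge0.\tag{9}
$$

We collect the initial data and the errors in

$$
D=\frac{\Phi(\bar z^0)-F_*}\eta+\|u^0\|^2+\|o^0\|^2+\frac{\|q^0\|^2}{\eta c},\qquad B=\big(D+\|\xi\|^2+\|\zeta\|^2\big)^{1/2}.\tag{10}
$$

**Proposition 1.** Under these hypotheses, $\|P\|\le57\delta^{-2}B$, $\ \|r\|\le10\delta^{-2}B$ and $\|u\|\le10\delta^{-2}B$.

*Proof.* Put $X=(\|p\|^2+\delta\|u\|^2)^{1/2}$. Then $\|p\|\le X$ and $\|u\|\le X/\sqrt\delta$. By (7), also $\eta a\|u\|\le X/5$.

**Step 1: Descent.** Optimality of the proximal step says that $\partial h(z^{t+1})$ contains

$$
\frac{Wz^t-z^{t+1}}\eta-v^t=-(p^t+J\hat g^t)+(Wu^t-u^{t+1}-o^t).
$$

The first bracket lies in the range of $J$, and the second is orthogonal to that range. Pair this subgradient with $z^{t+1}-\bar z^t=\eta(p^t+u^{t+1})$, and use Jensen's inequality $h(\bar z^{t+1})\le h(z^{t+1})$. This gives

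$$
\frac{h(\bar z^{t+1})-h(\bar z^t)}\eta\le-\|p^t\|^2-\langle\hat g^t,p^t\rangle+\langle Wu^t-u^{t+1}-o^t,\ u^{t+1}\rangle.
$$

Smoothness of $f$ and convexity of $\Pi$ give

$$
\begin{aligned}
\frac{f(\bar z^{t+1})-f(\bar z^t)}\eta&\le\langle\nabla f(z^t),p^t\rangle+\eta L\|u^t\|\|p^t\|+\frac{\eta L}2\|p^t\|^2,\\
\frac{\Pi(\bar z^{t+1})-\Pi(\bar z^t)}\eta&\le\langle\nabla\Pi(\bar z^{t+1}),p^t\rangle=\langle A^\top w^t,p^t\rangle+\langle\Gamma^{-1}q^t,Ap^t\rangle.
\end{aligned}
$$

Add the three inequalities. The terms in $\hat g^t$, $\nabla f(z^t)$ and $A^\top w^t$ cancel except for $-\langle\xi^t,p^t\rangle$. Now sum over $0\le t\le K$. Since $\|Wu^t\|\le\rho\|u^t\|$,

$$
\sum_{t=0}^K\langle Wu^t-u^{t+1},u^{t+1}\rangle\le\rho\|u\|^2-\big(\|u\|^2-\|u^0\|^2\big)=\|u^0\|^2-\delta\|u\|^2.
$$

Using $\Phi(\bar z^{K+1})\ge F_*$ and Cauchy–Schwarz, we obtain

$$
X^2\le B^2+\|o\|\|u\|+\|p\|\Big(\eta L\|u\|+\frac{\eta L}2\|p\|+\frac15\|q\|+B\Big).\tag{11}
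$$

**Step 2: Dual lag.** The dual update reads $s^t=q^t+\eta Au^{t+1}+\zeta^t$. Therefore

$$
q^{t+1}=q^t+\eta Ap^{t+1}-\eta\Gamma s^t=(I-\eta\Gamma)q^t+\eta\Gamma\big(\Gamma^{-1}Ap^{t+1}-\eta Au^{t+1}-\zeta^t\big).
$$

Apply Lemma 1 to each coordinate, with $\mu\in[\eta c,1]$ the corresponding entry of $\eta\Gamma$, and add the results. We get

$$
\|q\|\le\frac{\|q^0\|}{\sqrt{\eta c}}+\frac ac\|p\|+\eta a\|u\|+\|\zeta\|\le\frac25X+2B,\qquad\text{and hence}\qquad\|s\|\le\frac35X+3B.\tag{12}
$$

**Step 3: Tracking error.** Let $\Delta^t=\hat g^{t+1}-\hat g^t$ for $0\le t<K$. Since $z^{t+1}-z^t=\eta(p^t+u^{t+1}-u^t)$, estimates (7) and (12) give

$$
\|\Delta\|\le\eta L\big(\|p\|+2\|u\|\big)+\eta a\|s\|+2\|\xi\|\le\Big(\frac1{16}+\frac3{25}\Big)\delta^{3/2}X+3B\le\frac{\delta^{3/2}}5X+3B.
$$

The tracker update gives $o^{t+1}=Wo^t+(I-J)\Delta^t$, so $\|o^{t+1}\|\le(1-\delta)\|o^t\|+\|\Delta^t\|$. Lemma 1 with $\mu=\delta$ yields

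$$
\|o\|\le\frac{\|o^0\|}{\sqrt\delta}+\frac{\|\Delta\|}\delta\le\frac{\sqrt\delta}5X+\frac{4B}\delta.\tag{13}
$$

**Step 4: Closing the loop.** Substituting (12) and (13) into (11) gives

$$
X^2\le B^2+\Big(\frac15+\frac1{48}+\frac1{96}+\frac2{25}\Big)X^2+\Big(\frac4{\delta^{3/2}}+\frac75\Big)BX\le B^2+\frac{X^2}3+\frac{6BX}{\delta^{3/2}}.
$$

If $X>10\delta^{-3/2}B$, the right side is at most $(\frac1{100}+\frac13+\frac35)X^2<X^2$, which is impossible. So $X\le10\delta^{-3/2}B$, and thus $\|u\|\le10\delta^{-2}B$.

It remains to bound the two residuals. The proximal arguments in (8) and in Definition 1 differ by $\eta\big((W-I)u^t-o^t-J\xi^t\big)$. The proximal map is nonexpansive and $\|W-I\|\le2$, so

$$
\|P^t\|\le\|p^t+u^{t+1}-u^t\|+2\|u^t\|+\|o^t\|+\|\xi^t\|.
$$

Consequently,

$$
\|P\|\le\|p\|+4\|u\|+\|o\|+\|\xi\|\le(10+40+6+1)\,\delta^{-2}B.
$$

Finally, $r^{t+1}=(I-\eta\Gamma)s^t-\zeta^t$, so $\|r\|\le\|s\|+\|\zeta\|\le10\delta^{-2}B$. ∎

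### A.3 Application to SPAM

**Parameters.** Under either convention, $\nabla_{w_i}L'_{p,i}=A_iz+b_i$, and $\nabla_{z_i}L'_{p,i}$ equals $\nabla G_i(z_i)/N$ plus a linear function of $w$. Assumption 1(a) therefore implies that $\nabla f$ is $L$-Lipschitz and that $\|A_i\|\le L$. So we may take $a=\sqrt N L$.

Let $\Gamma$ be the diagonal matrix with entries $\underline c_1,\underline c_2$. By (5) and the floors,

$$
(\eta a)^2=(\eta L)(\eta LN)\le\frac{\delta^3}{32},\qquad c^2\ge\frac{8NL\delta^3}\eta\ge128\,a^2.
$$

Together with $\eta L\le\delta^2/48$, this verifies (7).

**Errors.** Assumption 1(c) gives $\|w^t\|^2\le\alpha$. Put $\chi^t=(\Gamma-\Gamma_t)w^t$. By (3), $\|\chi^t\|^2\le\alpha/(\eta^2(t+1))$, and $\chi^t=0$ once $t+1\ge(\eta c)^{-2}$. Summing the harmonic series gives $\sum_t\|\chi^t\|^2\le S$.

Now relabel iteration $T_1+1$ as time $0$ and put $K=T-1$. Then $z^0\in\operatorname{dom}h$ because it is a proximal output, and $Jv^0=J\hat g^0$ by the tracking recursion. Iteration (4) is exactly (8), with the following errors.

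- $\zeta^t$ is the dual sampling error plus $\chi^t$.
- Under the block convention, $\xi^t$ is the primal sampling error.
- Under the summand convention, $\xi^t$ also contains $-(A^{\mathrm{off}})^\top w^t$, where $A^{\mathrm{off}}$ is $A$ with its diagonal blocks set to zero. Each row block of $A^{\mathrm{off}}$ has norm at most $L$, so this term has squared norm at most $NL^2\alpha=\beta^2$.

Assumption 1(d) and $K+1\le2K$ now give

$$
\mathbb EB^2\le\mathbb ED+2S+4K(\sigma^2+\beta^2).\tag{14}
$$

**The bound.** We have $\mathcal G^t=(P^t,\ r^t+\chi^t)$ and $C^t=\eta^2\|u^t\|^2$. Also $\max\{1,L^2\}\eta^2\le1$ by (5). Proposition 1 therefore shows that, on every sample path,

$$
\sum_{t=1}^K\Big(\|\mathcal G^t\|^2+\max\{1,L^2\}C^t\Big)\le\|P\|^2+2\|r\|^2+\|u\|^2+2S\le\frac{3600}{\delta^4}B^2+2S.
$$

Taking expectations, inserting (14) and dividing by $K$ gives (6).

**Finiteness of $\mathbb ED$.** At every iteration, $A$ and $w$ are bounded, $\nabla f$ and the proximal map are Lipschitz, and the sampling errors are square integrable. By induction from the deterministic start, all primal iterates and trackers are square integrable. Solving one dual update for $b$ shows that $b$ is square integrable too.

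The functions $f$ and $\Pi$ grow at most quadratically. For any fixed $z'\in\operatorname{dom}h$, the definition of the proximal step into time $0$ gives

$$
h(\bar z^0)\le h(z^0)\le h(z')+\frac1{2\eta}\|z'-Wz^{-1}+\eta v^{-1}\|^2.
$$

Hence every term of $D$ has finite expectation. ∎
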